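# Graph Filters Set the Temperature Exponent of Generalization in Mean-field Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known expected generalization bound for a one-hidden-layer graph neural network in the mean-field regime is $O(\alpha/n)$, where $\alpha$ is the inverse temperature and $n$ is the number of graph samples. The graph filter enters that bound as a constant factor. We show that, for the logistic loss, the filter determines the *exponent* of $\alpha$. We characterize the smallest $\theta$ for which a dimension-free bound $O(\alpha^{\theta+o(1)}/n)$ holds, and prove that the minimax excess risk over relative-entropy balls has exponent $1/(1+\theta)$. For Tanh networks there is a sharp threshold in the product $B$ of the weight radius, the feature radius and the largest row sum of the filter. If $B<\pi/2$, the worst-case generalization error has exact order $\min\{\sqrt\alpha/n,\,n^{-1/2}\}$, and the excess risk improves from $n^{-1/2}$ to $n^{-2/3}$. If $B>\pi/2$, then $\theta>1/2$ and $1-\theta$ has order $1/B$. For ReLU, $\theta=1$.

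## 1 Introduction

In the mean-field regime, training a wide graph neural network (GNN) produces a probability measure on the parameters of one unit. This measure, the Gibbs measure, minimizes the empirical risk plus $1/\alpha$ times the KL divergence from a prior. Aminian, He, Reinert, Szpruch and Cohen (2024) proved that its expected generalization error is $O(\alpha/n)$, for every prior, data distribution and feature dimension. For graph convolutional networks (GCNs), their constant is proportional to a squared norm of the graph filter, and they compare filters through this constant.

Driving the excess risk to zero requires $\alpha$ to grow with $n$, so the power of $\alpha$ decides the learning rate. This leads to our question: *does the graph filter change only the constant in the generalization error, or does it change the power of $\alpha$?*

It changes the power, through the complex singularities of the activation function. Our contributions are the following.

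- We bound the generalization error of a generic mean-field GNN by a Schatten norm of its unit function (Theorem 4.5).
- For activations with an absolutely convergent Taylor series on the range of pre-activations, we find the worst-case generalization error and the minimax excess risk up to constants (Theorem 4.12).
- For general activations, we characterize the optimal exponent $\theta$ and determine exactly when it equals $1/2$ or $1$ (Theorem 4.13).
- For Tanh, we locate the threshold at $B=\pi/2$ (Corollary 4.14). With unit radii and the symmetric normalized filter, it falls between maximum degrees four and five.

**Notations:** We write $[N]=\{1,\dots,N\}$, and $\mathbf Y[j,:]$ for the $j$-th row of a matrix. A compact operator $T$ has singular values $s_1\ge s_2\ge\cdots$ and Schatten norm $\|T\|_{S_p}=(\sum_i s_i^p)^{1/p}$. The constants $C,c,\alpha_0>0$, and those implicit in $\asymp$, may depend on the activation, radii, graph family, filter, readout, loss and $p$. They never depend on the feature dimension, prior, data distribution, sample size, temperature or KL radius.

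## 2 Our Model

### 2.1 Preliminaries

**Definition 2.1 (Uniform Schatten norm).** Let $\Phi$ be a bounded measurable function on $\mathcal W\times\mathcal X$. For probability measures $m$ on $\mathcal W$ and $\nu$ on $\mathcal X$, let $T_{m,\nu}:L^2(m)\to L^2(\nu)$ be the integral operator with kernel $\Phi$. For $p\in[1,2]$, put
$$\|\Phi\|_{(p)}=\sup_{m,\nu}\|T_{m,\nu}\|_{S_p}.$$
For a continuous function $g$ on $[-1,1]$, let $\|g\|_{(p)}$ be the supremum over $k$ of this norm for the kernel $g(\langle u,x\rangle)$ on the unit ball of $\mathbb R^k$.

The norm is nonincreasing in $p$, and $\|\Phi\|_{(2)}=\sup|\Phi|$.

**Definition 2.2 (Aperture).** For $0<\gamma\le\pi/2$, define the lens
$$\mathbb D_\gamma=\{z\in\mathbb C:\ 2|\mathrm{Im}\,z|\cos\gamma<(1-|z|^2)\sin\gamma\}.$$
It has corners of half-angle $\gamma$ at $\pm1$, and $\mathbb D_{\pi/2}$ is the unit disc. The *aperture* $\gamma(g)$ is the supremum of those $\gamma$ for which $g$ extends from $(-1,1)$ to a bounded holomorphic function on $\mathbb D_\gamma$. It is $0$ if there is no such $\gamma$.

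**Graph samples and filters:** Fix a finite nonempty family $\mathcal A$ of adjacency matrices with at most $N_{\max}$ nodes. An input is $\mathbf X=(\mathbf F,\mathbf A)$, where $\mathbf A\in\mathcal A$ has $N$ nodes and the rows of $\mathbf F\in\mathbb R^{N\times k}$ have Euclidean norm at most $B_f$. Labels lie in $\{-1,1\}$. The samples $Z_i=(\mathbf X_i,Y_i)$ are i.i.d. with law $\mu$, and $\mu_n$ is the empirical measure of $n$ of them. A filter assigns an $N\times N$ matrix $G(\mathbf A)$ to each graph, and
$$\|G\|_\infty=\max_{\mathbf A\in\mathcal A}\max_j\sum_i|G(\mathbf A)[j,i]|.$$

### 2.2 Problem Formulation

**Generic GNN:** A generic model is a measurable unit function $\Phi(w,\mathbf X)$, taken after readout, with $|\Phi|\le M$. A parameter measure $m$ predicts $\Psi(m,\mathbf X)=\int\Phi(w,\mathbf X)\,m(dw)$.

**GCN:** Here $w=(w_1,w_2)$ with $\|w_1\|_2\le B_1$ and $|w_2|\le B_2$, and
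$$\Phi(w,\mathbf X)=\psi\Big(\sum_{j=1}^N w_2\,\varphi\big(G(\mathbf A)[j,:]\mathbf F\cdot w_1\big)\Big).$$
The readout is the mean, $\psi(x)=x/N$, or the sum, $\psi(x)=x$. Set $b=B_2$ or $b=B_2N_{\max}$, respectively. The *filter scale* and the *rescaled activation* are
$$B=B_1B_f\|G\|_\infty,\qquad g(t)=\varphi(Bt),\quad t\in[-1,1].$$
We take $M=b\sup|g|$.

**Risks and Gibbs measure:** Let $\mathrm R(m,\mu)=\int\ell(\Psi(m,\mathbf x),y)\,d\mu$, and define $\mathrm R(f,\mu)$ likewise for any predictor $f$. Given a prior $\pi$, the Gibbs measure $m^\alpha(\mu_n)$ minimizes $\mathrm R(m,\mu_n)+\alpha^{-1}\mathrm{KL}(m\|\pi)$. Its expected generalization error is
$$\overline{\mathrm{gen}}=\mathbb E\big[\mathrm R(m^\alpha(\mu_n),\mu)-\mathrm R(m^\alpha(\mu_n),\mu_n)\big].$$

**Worst-case errors:** We study
$$\Gamma_n(\alpha)=\sup_{k,\pi,\mu}\overline{\mathrm{gen}},\qquad 
\mathcal E_n(H)=\sup_{k,\pi}\ \inf_{\hat f}\ \sup_\mu\Big[\mathbb E\,\mathrm R(\hat f,\mu)-\inf_{\mathrm{KL}(m\|\pi)\le H}\mathrm R(m,\mu)\Big],$$
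where $\hat f$ ranges over all estimators based on $n$ samples. For each fixed $m$, optimality gives $\mathbb E\,\mathrm R(m^\alpha(\mu_n),\mu_n)\le \mathrm R(m,\mu)+\mathrm{KL}(m\|\pi)/\alpha$. Using the Gibbs measure as the estimator therefore yields
$$\mathcal E_n(H)\le\Gamma_n(\alpha)+H/\alpha. \tag{1}$$

**Definition 2.3 (Temperature exponent).**
$$\theta=\inf\Big\{t\ge0:\ \sup_{n\ge1,\ \alpha\ge1}n\,\alpha^{-t}\,\Gamma_n(\alpha)<\infty\Big\}.$$

## 3 Related Works

**Generalization of mean-field and graph networks:** The closest work is Aminian et al. (2024), whose Theorem 4.9 and Proposition 4.19 give $\theta\le1$. Stability of entropy regularization goes back to Bousquet and Elisseeff (2002), and Aminian, Cohen and Szpruch (2023) obtain the rate $1/n$ with unbounded parameters. Chen et al. (2020) bound the Rademacher complexity of a KL ball of radius $H$ by $O(\sqrt{H/n})$. Graph-dependent bounds for finite GNNs appear in Garg et al. (2020), Liao et al. (2021), Ju et al. (2023) and Yi (2026). We know of no earlier result in which the filter changes the exponent of $\alpha$.

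**Fast rates and effective dimension:** For arbitrary large dictionaries, convex aggregation cannot beat $n^{-1/2}$ (Tsybakov, 2003). Faster rates for two-layer networks are known in fixed dimension (Liu et al., 2024) and for Gaussian index models (Shang et al., 2026). Koltchinskii (2009) and Koltchinskii and Minsker (2010) prove oracle inequalities for entropy penalization that exploit low-dimensional approximation of the dictionary. Effective dimension is standard for kernel methods (Caponnetto and De Vito, 2007), and Takakura and Suzuki (2024) study it for learned mean-field kernels. Combining leave-one-out stability with curvature of the loss is also an established idea (Zhang, 2003; Koren and Levy, 2015).

**Dot-product kernels and analytic activations:** Factoring a power series through tensor powers is classical (Krivine, 1979). It was used in learning by Shalev-Shwartz et al. (2011), and by Vardi et al. (2022), who separate smooth from non-smooth activations under spectral norm constraints. Spectra on a sphere of fixed dimension are studied by Bach (2017) and by Scetbon and Harchaoui (2021). We need estimates that are uniform in the dimension and in both measures, together with their converses.

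## 4 The Temperature Exponent of KL-Regularized Empirical Risk Minimization

**Assumption 4.1 (Loss function).** On $[-M,M]$, each $\ell(\cdot,y)$ is continuously differentiable, $L$-Lipschitz and $\lambda$-strongly convex, with $\lambda>0$.

**Assumption 4.2 (Activation function).** The function $\varphi$ is Lipschitz, vanishes at $0$ and is nonconstant on $[-B,B]$. On some interval on each side of $0$, it equals a convergent power series centered at $0$. The two series may differ.

**Assumption 4.3 (Graph filter).** The entries of $G(\mathbf A)$ are nonnegative, and $B,B_2>0$.

**Assumptions Discussion:** The logistic, exponential and square losses satisfy Assumption 4.1. For the logistic loss $\log(1+e^{-y\hat y})$ we take $L=1$ and $\lambda=e^M/(1+e^M)^2$. Assumption 4.2 covers Tanh, GELU, ReLU and ELU. The four filters considered by Aminian et al. (2024) are nonnegative. The one-sided series and nonnegativity are used only for lower bounds. All proofs are in Appendix B.

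### 4.1 Generalization Error via Schatten Norms

Consider a generic GNN with $\|\Phi\|_{(p)}\le K$ for some $p\in[1,2]$. Define $\mathcal D$, and impose a condition on $n$, by
$$\mathcal D=\max\{1,(2\lambda K^2\alpha)^{p/2}\},\qquad n\ge16\,\alpha LK\,\mathcal D^{1-1/p}. \tag{2}$$
Fix $n+1$ samples and write $\ell_j(m)=\ell(\Psi(m,\mathbf X_j),Y_j)$. Let $m_*$ minimize
$$J(m)=\sum_{i=1}^{n+1}\ell_i(m)+\frac n\alpha\mathrm{KL}(m\|\pi),$$
and let $m_j$ minimize $J-\ell_j$. Thus $m_j$ is the Gibbs measure of the $n$ samples other than $Z_j$. The *influence* of $Z_j$ is $\delta_j=\ell_j(m_j)-\ell_j(m_*)$.

**Proposition 4.4 (Few samples are influential).** Under Assumption 4.1 and (2), for every data set, the $q$-th largest influence satisfies
$$0\le\delta_{(q)}\le\frac{24L^2\mathcal D}{\lambda q}\Big(\frac q{n+1}\Big)^{p/2}.$$

**Theorem 4.5 (Generalization error of generic GNNs).** Under Assumption 4.1 and (2), for every prior and data distribution,
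$$\overline{\mathrm{gen}}\le\frac{62L^2\mathcal D}{\lambda n}.$$

**Remark 4.6 (Comparison with Aminian et al., 2024).** Their argument uses only $\sup|\Phi|$, which corresponds to $p=2$, and treats one sample at a time. We treat all influences together as the diagonal of one matrix. No bound on the density ratios $dm_j/dm_*$ is required.

**Remark 4.7 (Curvature is necessary).** Take $\ell=-y\hat y$, fair random labels, and two equally likely units with constant outputs $\pm M$. With $\bar Y$ the mean label, $\overline{\mathrm{gen}}=\mathbb E[M\bar Y\tanh(\alpha M\bar Y)]\sim\alpha M^2/n$ as $n\to\infty$. Convexity alone therefore allows no improvement in $\alpha$.

### 4.2 Schatten Norms via Analytic Continuation

**Proposition 4.8 (Analyticity bounds the norm).**

(a) If $g(t)=\sum_la_lt^l$ on $[-1,1]$, then $\|g\|_{(1)}\le\sum_l|a_l|$.

(b) If $g$ is Lipschitz and $0\le\omega<2\gamma(g)/\pi$, then $\|g\|_{(p)}<\infty$ for $p=2/(1+\omega)$.

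For the converse, let $\xi(s)=\frac12\log(1+1/s)$, and for $0<r<1$ define
$$\Lambda(r)=\inf_{a>0}\frac{\int_0^a\operatorname{arsinh}(r\cosh\xi(s))\,ds}{\int_0^a\xi(s)\,ds}.$$

**Proposition 4.9 (A finite norm forces analyticity).** We have $\Lambda(r)<\min\{1,\,1.78\,r\}$. Suppose that $g$ is continuous and $\|g\|_{(p)}<\infty$, where $p=2/(1+\omega)$ and $\Lambda(r)<\omega\le1$. Then $g$ has a bounded holomorphic extension to $\{|z|<r\}\cup\mathbb D_{\arcsin r}$.

### 4.3 Over-Parameterized One-Hidden-Layer GCN

Assumptions 4.1–4.3 hold throughout this subsection.

**Proposition 4.10 (Upper bounds).** If $\|g\|_{(p)}<\infty$, then for all $n,\alpha,H\ge1$,
$$\Gamma_n(\alpha)\le C\min\Big\{\frac{\alpha^{p/2}}n,\frac1{\sqrt n}\Big\},\qquad 
\mathcal E_n(H)\le C\min\Big\{H^{\frac p{2+p}}n^{-\frac2{2+p}},\frac1{\sqrt n}\Big\}.$$
The Gibbs measure, at a temperature depending only on $n$, $H$ and $p$, achieves the second bound.

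**Proposition 4.11 (Lower bounds).** Let the loss be logistic.

(a) For all $n,H\ge1$ and $\alpha\ge\alpha_0$,
$$\Gamma_n(\alpha)\ge c\min\{\sqrt\alpha/n,\ n^{-1/2}\},\qquad \mathcal E_n(H)\ge c\min\{H^{1/3}n^{-2/3},\ n^{-1/2}\}.$$

(b) Let $1/2\le t<1$. Suppose that $\Gamma_n(\alpha)\le C\alpha^t/n$ for all $n,\alpha\ge1$, or that $\mathcal E_n(1)\le Cn^{-1/(1+t)}$ for all $n$. Then $\|g\|_{(p)}<\infty$ for every $p\in(2t,2)$.

Combining these propositions gives our main results.

**Theorem 4.12 (Square-root law).** Let the loss be logistic, and let $g(t)=\sum_la_lt^l$ with $\sum_l|a_l|<\infty$. For all $n,H\ge1$ and $\alpha\ge\alpha_0$,
$$\Gamma_n(\alpha)\asymp\min\Big\{\frac{\sqrt\alpha}n,\frac1{\sqrt n}\Big\},\qquad \mathcal E_n(H)\asymp\min\Big\{\frac{H^{1/3}}{n^{2/3}},\frac1{\sqrt n}\Big\}.$$

**Theorem 4.13 (The temperature exponent).** Let the loss be logistic. Then
$$\theta=\tfrac12\inf\{p\in[1,2]:\|g\|_{(p)}<\infty\},$$
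and for each fixed $H\ge1$,
$$\limsup_{n\to\infty}\frac{\log\mathcal E_n(H)}{\log n}=-\frac1{1+\theta}.$$
Moreover,
$$\frac2\pi\gamma(g)\ \le\ \frac1\theta-1\ \le\ 1.78\sin\gamma(g).$$
We have $\theta=1/2$ if and only if $\gamma(g)=\pi/2$, and $\theta=1$ if and only if $\gamma(g)=0$.

In particular, $\theta$ is the same for the mean and sum readouts. It depends on the graphs and the filter only through $\|G\|_\infty$.

**Corollary 4.14 (Threshold for Tanh).** Let $\varphi=\tanh$ and let the loss be logistic. Then $\theta=1/2$ if and only if $B\le\pi/2$. Theorem 4.12 applies whenever $B<\pi/2$. For $B>\pi/2$,
$$\frac4\pi\arctan\frac\pi{2B}\ \le\ \frac1\theta-1\ \le\ \Lambda\Big(\frac\pi{2B}\Big)\ <\ \min\Big\{1,\frac{2.8}B\Big\}.$$

**Remark 4.15 (Where node degrees matter).** Let $\tilde{\mathbf A}=\mathbf A+I$ have degree matrix $\tilde D$, and let $\tilde L=\tilde D^{-1/2}\tilde{\mathbf A}\tilde D^{-1/2}$. For this filter and the mean readout, Aminian et al. (2024) obtain a factor $(d_{\max}+1)/(d_{\min}+1)$ involving the extreme degrees. That factor can be removed from the linear bound. Indeed, $\tilde L$ has spectral norm one, so its average row sum is at most one and $|\Phi|\le \mathrm{Lip}(\varphi)B_1B_2B_f$. The exponent is governed instead by the *largest* row sum, so one node of high degree can change it.

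### 4.4 Over-Parameterized One-Hidden-Layer MPGNN

In a message passing GNN (MPGNN), the unit at node $j$ is
$$w_2\,\kappa\big(\mathbf F[j,:]\cdot w_3+\rho(G(\mathbf A)[j,:]\zeta(\mathbf F))\cdot w_1\big),\qquad\|w_3\|_2\le B_3.$$
The maps $\rho$ and $\zeta$ fix zero and have Lipschitz constants $L_\rho$ and $L_\zeta$, and $\zeta$ acts row by row.

**Proposition 4.16 (MPGNN).** Let Assumptions 4.1–4.3 hold with $\varphi=\kappa$ and $B=B_f(B_3+L_\rho L_\zeta B_1\|G\|_\infty)$. Then Proposition 4.10 holds for the MPGNN. If $\rho$ and $\zeta$ are the identity and $L_\rho=L_\zeta=1$, then Proposition 4.11, Theorems 4.12 and 4.13, and Corollary 4.14 hold as well.

### 4.5 Comparison to Previous Works

The table compares dimension-free bounds. Excess risk is measured over a KL ball of fixed radius. The earlier bounds do not require strong convexity.

| Approach | Generalization error | Excess risk | Optimality (logistic loss) |
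|---|---|---|---|
| Norm-based contraction (Bartlett and Mendelson, 2002) | $n^{-1/2}$ | $n^{-1/2}$ | |
| Symmetrized KL (Aminian et al., 2024), with (1) | $\alpha/n$ | $n^{-1/2}$ | |
| **This paper**, Tanh with $B<\pi/2$, or entire $\varphi$ | $\min\{\sqrt\alpha/n,n^{-1/2}\}$ | $n^{-2/3}$ | up to constants |
| **This paper**, Tanh with $B>\pi/2$, so $\frac12<\theta<1$ | $\alpha^{\theta+o(1)}/n$ | $n^{-1/(1+\theta)+o(1)}$ | in the exponent |

For Tanh, both earlier exponents are improved at every filter scale. For ReLU and ELU the aperture is zero, and Theorem 4.13 shows that the earlier exponents are optimal.

## 5 Examples

We evaluate Corollary 4.14 with $B_1B_f=1$. Let $\mathcal A$ consist of all graphs without isolated nodes that have at most $N_{\max}$ nodes and degrees at most $d$, where $1\le d<N_{\max}$. Let $D$ be the degree matrix of $\mathbf A$.

A node of degree $e$ has row sum at most $\frac1{e+1}+\frac e{\sqrt{2(e+1)}}$ in $\tilde L$. This expression increases for $e\ge1$ and is attained at the center of a star.

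| Filter | $B$ | Exponent |
|---|---|---|
| Mean, $\tilde D^{-1}\tilde{\mathbf A}$ | $1$ | $\theta=1/2$ |
| Symmetric, $\tilde L$, with $d\le4$ | at most $1.47$ | $\theta=1/2$ |
| Symmetric, $\tilde L$, with $d\ge5$ | at least $1.61$ | $\theta>1/2$, and $1-\theta$ has order $d^{-1/2}$ |
| Random walk, $D^{-1}\mathbf A+I$ | $2$ | $1/2<\theta<0.55$ |
| Sum, $\tilde{\mathbf A}$ | $d+1$ | $\theta>1/2$, and $1-\theta$ has order $1/d$ |

## 6 Conclusions and Future Work

The graph filter rescales the activation and so moves its complex singularities. This determines how fast the worst-case generalization error grows with $\alpha$, and how fast any estimator can learn over a KL ball.

Two points remain open outside the regime of Theorem 4.12. For intermediate apertures, we characterize $\theta$ and bound it on both sides, but we have no closed formula. Our optimality statement there also holds only along a sequence of temperatures or sample sizes. All results concern expected errors at infinite width, in the worst case over dimensions, priors and data.

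## Appendix A. Preliminaries

We use the following standard facts.

**Schatten norms.** For a matrix $E$, we have $\sum_j|E[j,j]|\le\|E\|_{S_1}$. If $E$ has rank at most $r$, then $\|E\|_{S_1}\le r^{1-1/p}\|E\|_{S_p}$. Also, $\|ST\|_{S_1}\le\|S\|_{S_2}\|T\|_{S_2}$. For $p=2/(1+\omega)$, we have $\|T\|_{S_p}\le\|T\|_{S_1}^\omega\|T\|_{S_2}^{1-\omega}$. Composing a kernel with a measurable map in each variable does not increase $\|\cdot\|_{(p)}$, as one sees by pushing the two measures forward.

**Contraction** (Ledoux and Talagrand, 1991). Let $\sigma_i$ be independent uniform signs and let $\phi_i$ be $1$-Lipschitz. Over any bounded set of vectors $t$,
$$\mathbb E\sup_t\sum_i\sigma_i\phi_i(t_i)\le\mathbb E\sup_t\sum_i\sigma_it_i.$$
If $\phi_i(0)=0$, the same holds with absolute values around both sums and an extra factor $2$ on the right.

**Hardy's inequality** (Duren, 1970). If $f(z)=\sum_la_lz^l$ is holomorphic in the unit disc, then
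$$\sum_{l\ge1}|a_l|\le\frac12\sup_{r<1}\int_0^{2\pi}|f'(re^{i\vartheta})|\,d\vartheta.$$

**Spherical harmonics** (Atkinson and Han, 2012). For an integer $d\ge1$, let $\varsigma_d$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{d/2}$. Its second moment is $1/(d+3)$. Its orthonormal polynomials satisfy
$$tP_j=\tau_{j+1}P_{j+1}+\tau_jP_{j-1},\qquad \tau_j^2=\frac{j(j+d)}{(2j+d)^2-1}\quad(j\ge1),$$
with $P_0=1$ and $P_{-1}=0$. Equip the unit sphere of $\mathbb R^{d+3}$ with its uniform probability measure. By the Funk–Hecke formula, the kernel $g(\langle u,x\rangle)$ acts on harmonics of degree $j$ as a scalar $\beta_j$. That space has dimension $\mathsf N_j\ge\binom{j+d}j$, and $\int gP_j\,d\varsigma_d=\sqrt{\mathsf N_j}\,\beta_j$.

The next lemma is the usual Gibbs characterization (Hu et al., 2021), with the curvature of the loss retained.

**Lemma A.1.** Under Assumption 4.1, $J$ has a unique minimizer $m_*$, which is equivalent to $\pi$. For every $m$,
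$$J(m)-J(m_*)\ge Q(m):=\frac\lambda2\sum_i\big(\Psi(m,\mathbf X_i)-\Psi(m_*,\mathbf X_i)\big)^2+\frac n\alpha\mathrm{KL}(m\|m_*).$$
The same holds with any other finite set of samples in the sums.

*Proof.* For a vector $v$ with entries in $[-L,L]$, let $m^v\propto\exp(-\frac\alpha n\sum_iv_i\Phi(\cdot,\mathbf X_i))\,\pi$. By Brouwer's theorem, some $v$ satisfies $v_i=\partial_{\hat y}\ell(\Psi(m^v,\mathbf X_i),Y_i)$ for all $i$. Put $m_*=m^v$. Then
$$\frac n\alpha\big[\mathrm{KL}(m\|\pi)-\mathrm{KL}(m_*\|\pi)\big]=\frac n\alpha\mathrm{KL}(m\|m_*)-\sum_iv_i\big(\Psi(m,\mathbf X_i)-\Psi(m_*,\mathbf X_i)\big).$$
Add the strong convexity inequality for each loss term. ∎

## Appendix B. Proofs and Details of Section 4

### B.1 Generic GNN

**Proof of Proposition 4.4.** Since $m_j$ minimizes $J-\ell_j$, we have $J(m_j)-J(m_*)\le\delta_j$. Lemma A.1 gives
$$0\le Q(m_j)\le\delta_j\le L\,|\Psi(m_j,\mathbf X_j)-\Psi(m_*,\mathbf X_j)|. \tag{3}$$
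Let $I$ index the $q$ largest influences, and let $t=\delta_{(q)}$. We may assume $t>0$.

*Step 1: equalize the perturbations.* For $j\in I$, put $m_j'=m_*+(t/\delta_j)(m_j-m_*)$ and $h_j=dm_j'/dm_*-1$. Since $Q$ is convex and $Q(m_*)=0$, we have $Q(m_j')\le t$. Define the $I\times I$ matrix
$$E[i,j]=\int\Phi(w,\mathbf X_i)h_j(w)\,m_*(dw).$$
Then (3) and the definition of $Q$ yield
$$\sum_{j\in I}|E[j,j]|\ge\frac{qt}L,\qquad \|E\|_{S_2}^2\le\frac{2qt}\lambda,\qquad \mathrm{KL}(m_j'\|m_*)\le\frac{\alpha t}n. \tag{4}$$

*Step 2: split the densities.* The function $(1+h)\log(1+h)-h$ is at least $h^2/4$ on $[-1,1]$, and at least $h/4$ for $h\ge1$. Set $u_j=h_j\mathbf 1_{h_j\le1}$, $v_j=h_j\mathbf 1_{h_j>1}$ and $\varepsilon=4\alpha t/n$. By (4),
$$\int u_j^2\,dm_*\le\varepsilon,\qquad\int v_j\,dm_*\le\varepsilon.$$
Write $E=U+V$ accordingly. Since $|\Phi|\le K$, we have $\sum_j|V[j,j]|\le Kq\varepsilon$.

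We claim that also $\|V\|_{S_p}\le Kq\varepsilon$. The measure $\bar m=(\sum_jv_j)m_*$ has mass at most $q\varepsilon$. Hence the operator $\bar T:L^2(\bar m)\to\mathbb R^I$ with kernel $\Phi(w,\mathbf X_i)$ has $\|\bar T\|_{S_p}\le Kq\sqrt\varepsilon$. We can factor $V=\bar TS$, where $Sx=\sum_jx_jv_j/\sum_jv_j$. By Jensen's inequality,
$$\|Sx\|^2_{L^2(\bar m)}\le\sum_jx_j^2\int v_j\,dm_*\le\varepsilon\|x\|_2^2.$$
This proves the claim.

*Step 3: split the spectrum.* Let $T:L^2(m_*)\to\mathbb R^I$ have kernel $\Phi(w,\mathbf X_i)$, so that $\|T\|_{S_p}\le K\sqrt q$. Let $P$ project onto its left singular vectors with $\lambda\alpha s_i^2/n>1$, and let $r$ be the rank of $P$. Then
$$r+\frac{\lambda\alpha}n\|(1-P)T\|_{S_2}^2=\sum_i\min\Big\{1,\frac{\lambda\alpha s_i^2}n\Big\}\le\Big(\frac{\lambda\alpha K^2q}n\Big)^{p/2}\le\mathcal D_q, \tag{5}$$
where $\mathcal D_q=\mathcal D\,(q/(n+1))^{p/2}\le\mathcal D$.

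The columns of $U$ are $Tu_j$, and $U=PE-PV+(1-P)U$. Therefore
$$\|U\|_{S_1}\le\sqrt{2rqt/\lambda}+\mathcal D^{1-1/p}Kq\varepsilon+\|(1-P)T\|_{S_2}\sqrt{q\varepsilon}.$$
By (5) and Cauchy–Schwarz, the first and third terms sum to at most $\sqrt{6\mathcal D_qqt/\lambda}$. Adding the diagonal of $V$ and using (4), we obtain
$$\frac{qt}L\le\sqrt{6\mathcal D_qqt/\lambda}+2\mathcal D^{1-1/p}Kq\varepsilon.$$
By (2), the last term is at most $qt/(2L)$. Thus $qt\le24L^2\mathcal D_q/\lambda$. ∎

**Proof of Theorem 4.5.** Let $\Delta=\sum_j\delta_j$. Since $\sum_{q\le n+1}q^{p/2-1}\le2(n+1)^{p/2}$, Proposition 4.4 gives $\Delta\le48L^2\mathcal D/\lambda$. For $n+1$ i.i.d. samples,
$$(n+1)\,\overline{\mathrm{gen}}=\mathbb E\sum_j\Big[\ell_j(m_j)-\frac1n\sum_{i\ne j}\ell_i(m_j)\Big]=\mathbb E\Big[\Delta+\frac1n\sum_j\sum_{i\ne j}\big(\ell_i(m_*)-\ell_i(m_j)\big)\Big].$$
By the Lipschitz property, Cauchy–Schwarz and (3), the second term is at most
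$$\frac Ln\sqrt{n(n+1)}\sqrt{2\Delta/\lambda}\le2L\sqrt{\Delta/\lambda}\le14L^2\mathcal D/\lambda.$$
Adding the two bounds proves the theorem. ∎

### B.2 Schatten norms and analytic continuation

**Proof of Proposition 4.8.** (a) The identity $\langle u,x\rangle^l=\langle u^{\otimes l},x^{\otimes l}\rangle$ factors the operator of $t^l$ into two operators of Hilbert–Schmidt norm at most one. Thus $\|t^l\|_{(1)}\le1$. Sum over $l$; complex coefficients are allowed.

(b) Subtract an affine function, so that $g(\pm1)=0$. Choose $\pi\omega/2<\gamma_2<\gamma_1<\gamma(g)$. The map $v\mapsto\tanh(v/2)$ sends the strip $|\mathrm{Im}\,v|<\gamma$ onto $\mathbb D_\gamma$. So $h(v)=g(\tanh(v/2))$ is holomorphic and bounded for $|\mathrm{Im}\,v|\le\gamma_1$. Since $g$ is Lipschitz, $|h(x)|\le Ce^{-|x|}$ for real $x$.

For $v=x+iy$ with $0\le y\le\gamma_1$, the two functions $h(v)\exp(\pm(v+iv^2/(2\gamma_1)))$ have moduli $|h(v)|e^{\pm x(1-y/\gamma_1)}$. They are bounded on both edges and grow at most exponentially. By the Phragmén–Lindelöf principle they are bounded. Arguing likewise below the real axis, we get
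$$|h(x+iy)|\le Ce^{-2\epsilon|x|}\quad\text{for }|y|\le\gamma_2,\qquad\text{where }2\epsilon=1-\gamma_2/\gamma_1.$$

Hence $h_1(v)=h(v)\cosh(v/2)^{2\epsilon}$ is $O(e^{-\epsilon|x|})$ on that strip. Shifting the contour shows that $\hat h_1(s)=\frac1{2\pi}\int h_1(x)e^{-isx}dx$ is $O(e^{-\gamma_2|s|})$. Fourier inversion gives, for $t\in[-1,1]$,
$$g(t)=\int_{\mathbb R}\hat h_1(s)\,e_s(t)\,ds,\qquad e_s(t)=(1+t)^{\epsilon+is}(1-t)^{\epsilon-is}.$$

On $[-1,1]$ we have $|e_s|\le1$, so $\|e_s\|_{(2)}\le1$. In the unit disc, $|\arg\frac{1+z}{1-z}|<\pi/2$, and therefore
$$|e_s'(z)|\le2(1+|s|)e^{\pi|s|/2}|1-z^2|^{\epsilon-1}.$$
The last factor has uniformly bounded integrals over the circles $|z|=r<1$. Hardy's inequality and (a) give $\|e_s\|_{(1)}\le C(1+|s|)e^{\pi|s|/2}$. Interpolating between the two bounds,
$$\|g\|_{(p)}\le C\int_{\mathbb R}(1+|s|)\,e^{(\pi\omega/2-\gamma_2)|s|}\,ds<\infty.\qquad∎$$

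**Proof of Proposition 4.9.** Since $\tanh\xi(s)=1/(1+2s)$, we have $r\cosh\xi(s)<\sinh\xi(s)$ for small $s$. Taking $a$ small gives $\Lambda(r)<1$. For $a=1/3$, we have $\int_0^a\cosh\xi=2/3$ and $\int_0^a\xi=\frac16\log\frac{256}{27}$. As $\operatorname{arsinh}x\le x$, it follows that $\Lambda(r)\le4r/\log\frac{256}{27}<1.78\,r$.

For the extension, we adapt Bernstein's classical argument that geometric polynomial approximation implies analyticity. Here the dimension of the sphere grows in proportion to the degree. Let $K=\|g\|_{(p)}$, and choose $a$ so that
$$I_1:=\int_0^a\operatorname{arsinh}(r\cosh\xi)\ <\ \omega I_0,\qquad I_0:=\int_0^a\xi.$$
Let $q_d$ be the projection of $g$ in $L^2(\varsigma_d)$ onto polynomials of degree at most $j_d=\lfloor ad\rfloor$. The $o(d)$ terms below do not depend on $g$.

*Step 1: approximation.* We have $\sum_j\mathsf N_j|\beta_j|^p\le K^p$, and so $|\beta_j|^{2-p}\le K^{2-p}\mathsf N_j^{-\omega}$. Hence
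$$\|g-q_d\|^2_{L^2(\varsigma_d)}=\sum_{j>j_d}\mathsf N_j|\beta_j|^2\le K^2\binom{j_d+d}{j_d}^{-\omega}=K^2e^{-2\omega I_0d+o(d)}. \tag{6}$$
The last step uses $\log\binom{j+d}j=2\sum_{i=1}^j\xi(i/d)$.

*Step 2: growth in the disc.* The $\tau_j$ are nondecreasing, and $1/(2\tau_j)\le\cosh\xi(j/d)$. Let $t_j$ be the positive root of $t^2=rt+\tau_j^2$, which is also nondecreasing in $j$. The monic polynomials $\hat P_j=\tau_1\cdots\tau_jP_j$ satisfy $\hat P_{j+1}=z\hat P_j-\tau_j^2\hat P_{j-1}$. Induction gives $|\hat P_j(z)|\le t_1\cdots t_j$ for $|z|\le r$.

Since $t_j/\tau_j=\exp\operatorname{arsinh}(r/(2\tau_j))$ and $\xi$ is decreasing,
$$|P_j(z)|\le e^{I_1d}\qquad\text{for }|z|\le r,\ j\le j_d. \tag{7}$$

*Step 3: convergence.* The density of $\varsigma_{d+1}$ with respect to $\varsigma_d$ is at most $(d+3)/(d+2)\le2$. By (6), the polynomial $q_{d+1}-q_d$ therefore has $L^2(\varsigma_{d+1})$ norm at most $Ke^{-\omega I_0d+o(d)}$. Expand it in the orthonormal polynomials of $\varsigma_{d+1}$ and apply (7) and Cauchy–Schwarz:
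$$\sup_{|z|\le r}|q_{d+1}-q_d|\le Ke^{(I_1-\omega I_0)d+o(d)}.$$
Thus $q_d$ converges uniformly on the disc to a holomorphic function bounded by $CK$, with $C$ independent of $g$.

On $[-\delta,\delta]$, the density of $\varsigma_d$ is at least $\frac12(1-\delta^2)^{d/2}$. For small $\delta$, (6) shows that $q_d\to g$ in $L^2[-\delta,\delta]$. So the limit equals $g$ near $0$.

*Step 4: translation.* For $|t_0|<1$ and $u,x$ in the unit ball,
$$t_0+(1-|t_0|)\langle u,x\rangle=\Big\langle\big(\operatorname{sgn}(t_0)\sqrt{|t_0|},\sqrt{1-|t_0|}\,u\big),\big(\sqrt{|t_0|},\sqrt{1-|t_0|}\,x\big)\Big\rangle.$$
Hence $t\mapsto g(t_0+(1-|t_0|)t)$ has norm at most $K$. Steps 1–3 give a holomorphic function on $\{|z-t_0|<r(1-|t_0|)\}$ that is bounded by $CK$ and equals $g$ near $t_0$.

In particular, $g$ is real analytic on $(-1,1)$, so each of these functions equals $g$ on the whole real diameter of its disc. Overlapping discs share a real interval. The functions therefore glue to a bounded extension on the union of the discs.

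*Step 5: the union contains the lens.* Let $r=\sin\gamma$ and $z=x+iy\in\mathbb D_\gamma$. By symmetry, assume $x,y\ge0$.

If $x>y\tan\gamma$, take $t_0=x-y\tan\gamma$. The required inequality $|z-t_0|<r(1-t_0)$ is equivalent to $y\cos\gamma<(1-x)\sin\gamma$. This holds because $1-|z|^2\le2(1-x)$.

Otherwise $y\ge|z|\cos\gamma$, so $2|z|\cos^2\gamma<(1-|z|^2)\sin\gamma$. This forces $|z|<r$, and $t_0=0$ works. ∎

### B.3 GCN: upper bounds

**Proof of Proposition 4.10.** For $s\in(0,1]$, the vector
$$x_s(\mathbf X)=\frac{G(\mathbf A)[\lceil sN\rceil,:]\,\mathbf F}{B_f\|G\|_\infty}$$
lies in the unit ball, and
$$\Phi(w,\mathbf X)=w_2\,\psi(N)\int_0^1g\big(\langle w_1/B_1,x_s(\mathbf X)\rangle\big)\,ds. \tag{8}$$
Since $|w_2|\le B_2$ and $\psi(N)\le b/B_2$, the triangle inequality gives $\|\Phi\|_{(p)}\le K:=b\|g\|_{(p)}$.

Symmetrization and contraction for the loss, followed by (8) and contraction for $g$, give
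$$\overline{\mathrm{gen}}\le\frac{2L}n\,\mathbb E\sup_w\sum_i\sigma_i\Phi(w,\mathbf X_i)\le\frac{4Lb\operatorname{Lip}(g)}{\sqrt n}. \tag{9}$$

If (2) holds, Theorem 4.5 gives $n\,\overline{\mathrm{gen}}\le C\alpha^{p/2}$. If it fails, then $n\le C\alpha^{(p+1)/2}$, and (9) gives $n\,\overline{\mathrm{gen}}\le C\alpha^{(p+1)/4}\le C\alpha^{p/2}$.

For the excess risk, use (1) with $\alpha=(Hn)^{2/(2+p)}$ or $\alpha=H\sqrt n$. ∎

### B.4 GCN: lower bounds

The loss is now logistic. Choose $\mathbf A\in\mathcal A$ attaining $\|G\|_\infty$. Let $c_j\in[0,1]$ be the $j$-th row sum of $G(\mathbf A)$ divided by $\|G\|_\infty$, so that some $c_j$ equals $1$. For $x$ in the unit ball, let $\mathbf X(x)$ be this graph with feature $B_fx$ at every node. For $\|u\|_2\le1$ and $\epsilon=\pm1$,
$$\Phi\big((B_1u,B_2\epsilon),\mathbf X(x)\big)=\epsilon\,\tilde g(\langle u,x\rangle),\qquad\tilde g(t)=b_0\sum_jg(c_jt), \tag{10}$$
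where $b_0=B_2/N$ for the mean readout and $b_0=B_2$ for the sum.

**Lemma B.1 (The readout does not smooth the activation).** The function $\tilde g$ is nonconstant. If $1\le p<2$ and $\|\tilde g\|_{(p)}<\infty$, then $\|g\|_{(p)}<\infty$.

*Proof.* Write $g_s(t)=g(st)$. Let $N_1\ge1$ count the indices with $c_j=1$. Let $\bar c<1$ be the largest remaining $c_j$, or $0$ if none remains. For $s\in[0,1]$,
$$N_1g_s=\tilde g_s/b_0-\sum_{j:\,c_j<1}g_{c_js}. \tag{11}$$
The $l$-th one-sided Taylor coefficients of $\tilde g$ at $0$ are those of $g$ multiplied by $b_0\sum_jc_j^l>0$.

Suppose $\|\tilde g\|_{(p)}<\infty$. Proposition 4.9 with small $r$ shows that $\tilde g$ is analytic at $0$. So the two one-sided series of $g$ agree, and Proposition 4.8(a) gives $\|g_s\|_{(p)}<\infty$ for small $s$. The norms of $g_s$ and $\tilde g_s$ are nondecreasing in $s$. By (11), finiteness for $g_{\bar cs}$ implies finiteness for $g_s$. Finitely many such steps reach $s=1$.

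If $\tilde g$ were constant, it would vanish identically. Then $g$ would vanish near $0$, and the same iteration would give $g\equiv0$, contrary to Assumption 4.2. ∎

The next lemma is Assouad's method (see Tsybakov, 2009).

**Lemma B.2.** Let $e_1,\dots,e_r$ be orthonormal in $L^2(\nu)$ for an input law $\nu$, and let $0<\eta\le n^{-1/2}$. Suppose that for each $\sigma\in\{\pm1\}^r$ there is a measure $m_\sigma$ with
$$\mathrm{KL}(m_\sigma\|\pi)\le H,\qquad f_\sigma:=\Psi(m_\sigma,\cdot)=f_0+\eta\sum_i\sigma_ie_i\quad\text{in }L^2(\nu).$$
Then $\mathcal E_n(H)\ge\lambda r\eta^2/8$.

*Proof.* Under $\mu_\sigma$, let $\mathbf X\sim\nu$ and $\mathbb P(Y=1\mid\mathbf X)=1/(1+e^{-f_\sigma(\mathbf X)})$. The excess risk of $f$ over $f_\sigma$ is the integrated Bregman divergence of $\log(1+e^u)$. Clipping $f$ to $[-M,M]$ does not increase it. After clipping, it lies between $\frac\lambda2\|f-f_\sigma\|^2$ and $\frac18\|f-f_\sigma\|^2$.

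For $f=f_{\sigma'}$, this excess risk equals $\mathrm{KL}(\mu_\sigma\|\mu_{\sigma'})$. If $\sigma$ and $\sigma'$ differ in one coordinate, the $n$-sample laws therefore have KL divergence at most $n\eta^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Thus, for uniform $\sigma$ and any clipped estimator $\hat f$, the sign of $\langle\hat f-f_0,e_i\rangle$ differs from $\sigma_i$ with probability at least $1/4$. Each such error contributes at least $\eta^2$ to $\|\hat f-f_\sigma\|^2$. ∎

**Proof of Proposition 4.11.** (a) As $\tilde g$ is Lipschitz and nonconstant, it has a nonzero derivative at some $t_0\in(-1,1)$. Hence there are $a\in(0,1-|t_0|]$ and $c_0\in(0,1]$ such that, for every integer $r\ge1$,
$$\Delta_r:=\tfrac12\big[\tilde g(t_0+a/\sqrt r)-\tilde g(t_0-a/\sqrt r)\big]\quad\text{satisfies}\quad|\Delta_r|\ge c_0/\sqrt r.$$

Let $r\le\sqrt n$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^r$. For $i\in[r]$ and $v\in\{\pm1\}^r$, put
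$$x_i=\big(\sqrt{|t_0|},\sqrt a\,\mathbf e_i\big),\qquad u_v=\big(\operatorname{sgn}(t_0)\sqrt{|t_0|},\sqrt{a/r}\,v\big).$$
These lie in the unit ball, and $\langle u_v,x_i\rangle=t_0+av_i/\sqrt r$. Let $\nu$ be uniform on the inputs $\mathbf X(x_i)$, and let $e_i$ be $\sqrt r$ times the indicator of $\mathbf X(x_i)$. Let $\pi$ be uniform on the parameters $(B_1u_v,B_2)$.

Set $\eta=c_0/\sqrt n$ and $\beta=\eta\sqrt r/\Delta_r$, so that $|\beta|\le r/\sqrt n\le1$. Under $m_\sigma$, let the $v_i$ be independent with means $\beta\sigma_i$. Then $f_\sigma=f_0+\eta\sum_i\sigma_ie_i$ for a constant $f_0$, and $\mathrm{KL}(m_\sigma\|\pi)\le r\beta^2\le r^3/n$. Lemma B.2 and (1) give
$$\mathcal E_n(r^3/n)\ge\frac{\lambda c_0^2r}{8n},\qquad\Gamma_n(\alpha)\ge\frac rn\Big(\frac{\lambda c_0^2}8-\frac{r^2}\alpha\Big).$$
In the first bound, take $r=\lfloor\min\{(Hn)^{1/3},\sqrt n\}\rfloor$ and use that $\mathcal E_n$ is nondecreasing. In the second, take $r=\lfloor\min\{c_0\sqrt{\lambda\alpha}/4,\sqrt n\}\rfloor$, which is positive for $\alpha\ge\alpha_0=16/(\lambda c_0^2)$.

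(b) Let $m_0$ and $\nu_0$ be any probability measures on a unit ball, and let $T:L^2(m_0)\to L^2(\nu_0)$ have kernel $\tilde g(\langle u,x\rangle)$. Write its singular system as $Tv_i=s_ie_i$, and note that $s_1\le M$. Fix $r$ with $s_r>0$. Put
$$n=\lceil2r/s_r^2\rceil,\qquad h_\sigma=n^{-1/2}\sum_{i\le r}\sigma_iv_i/s_i,\qquad H=\frac{2r}{ns_r^2}\le1.$$
Then $\|h_\sigma\|_{L^2(m_0)}^2\le H/2$.

Let $\pi$ be the law of $(B_1u,B_2\epsilon)$, where $u\sim m_0$ and $\epsilon$ is an independent uniform sign. Define
$$\frac{dm_\sigma}{d\pi}=1-\|h_\sigma\|_{L^1(m_0)}+|h_\sigma(u)|+\epsilon\,h_\sigma(u).$$
This is a probability density, and $\mathrm{KL}(m_\sigma\|\pi)\le\chi^2(m_\sigma\|\pi)\le2\|h_\sigma\|^2_{L^2(m_0)}\le H$. By (10), $\Psi(m_\sigma,\mathbf X(\cdot))=Th_\sigma=n^{-1/2}\sum_{i\le r}\sigma_ie_i$.

Apply Lemma B.2 with $\nu$ the image of $\nu_0$, and then (1):
$$\mathcal E_n(1)\ge\frac{\lambda r}{8n},\qquad n\Gamma_n(\alpha)\ge\frac{\lambda r}{16}\quad\text{for }\alpha=\max\Big\{1,\frac{32}{\lambda s_r^2}\Big\}.$$
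Since $s_r\le M$, we have $\alpha\le C/s_r^2$ and $n\le Cr/s_r^2$. The hypothesis on $\Gamma_n$ now gives $r\le Cs_r^{-2t}$. The hypothesis on $\mathcal E_n$ gives $r^{1+t}\le Cn^t$, and hence the same inequality.

So $s_r\le Cr^{-1/(2t)}$, uniformly in the dimension and in both measures. Therefore $\|\tilde g\|_{(p)}<\infty$ for $p\in(2t,2)$, and Lemma B.1 completes the proof. ∎

### B.5 The exponent

**Proof of Theorem 4.12.** Combine Proposition 4.8(a), Proposition 4.10 with $p=1$, and Proposition 4.11(a). ∎

**Proof of Theorem 4.13.** Let $p_*$ be the infimum in the statement. Proposition 4.10 gives $\theta\le p_*/2$, and Proposition 4.11(a) gives $\theta\ge1/2$. If $\theta<t<1$, Proposition 4.11(b) gives $p_*\le2t$. Since also $p_*\le2$, we conclude that $\theta=p_*/2$.

Proposition 4.10 shows that the upper limit is at most $-1/(1+\theta)$. If it were smaller, we would have $\mathcal E_n(1)\le Cn^{-1/(1+t)}$ for some $t\in(0,\theta)$. Proposition 4.11(a) would force $t\ge1/2$, and part (b) would give $p_*\le2t<2\theta$, a contradiction.

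Put $\omega_*=1/\theta-1$. Proposition 4.8(b) gives $\omega_*\ge2\gamma(g)/\pi$. If $\gamma(g)=\pi/2$, then $\omega_*=1$. Otherwise, take any $r\in(\sin\gamma(g),1)$. There is no bounded extension to $\mathbb D_{\arcsin r}$, so Proposition 4.9 gives
$$\omega_*\le\Lambda(r)<\min\{1,1.78\,r\}.$$
Thus $\theta>1/2$, and letting $r\downarrow\sin\gamma(g)$ proves the upper bound on $\omega_*$. Both equivalences follow. ∎

**Proof of Corollary 4.14.** For $B<\pi/2$, the absolute values of the Taylor coefficients of $\tanh(Bt)$ sum to $\tan B$, so Theorem 4.12 applies.

In general, the poles of $g$ are the odd multiples of $i\pi/(2B)$. The lens $\mathbb D_\gamma$ meets the imaginary axis in $|\mathrm{Im}\,z|<\tan(\gamma/2)$. Hence
$$\gamma(g)=\min\Big\{\frac\pi2,\ 2\arctan\frac\pi{2B}\Big\}.$$
Theorem 4.13 gives the threshold and the left inequality. For $B>\pi/2$, the extension of $g$ is unbounded on the disc of radius $\pi/(2B)$. Proposition 4.9 then gives $1/\theta-1\le\Lambda(\pi/(2B))$, and $1.78\cdot\pi/2<2.8$. ∎

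### B.6 MPGNN

**Proof of Proposition 4.16.** Let $a_3=B_fB_3$ and $a_1=B-a_3$. The pre-activation at a node is $a_3\langle u_3,x_3\rangle+a_1\langle u_1,x_1\rangle$, with all four vectors in the unit ball. Here $u_3,u_1$ depend only on the parameters, and $x_3,x_1$ depend only on the input and the node.

This expression equals $B\langle u,x\rangle$, where $u=(\sqrt{a_3/B}\,u_3,\sqrt{a_1/B}\,u_1)$ and $x$ is formed in the same way. Both lie in the unit ball. The representation (8) therefore holds with these vectors, and the proof of Proposition 4.10 applies.

If $\rho$ and $\zeta$ are the identity, take $w_1=B_1u$ and $w_3=B_3u$. Then (10) holds with
$$c_j=\frac{B_f}B\Big(B_3+B_1\sum_iG(\mathbf A)[j,i]\Big),$$
and $\max_jc_j=1$. Appendices B.4 and B.5 use the architecture only through (10) and Proposition 4.10. ∎
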